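# OPTIMAL EXPONENTS FOR THE MEAN SENSITIVITY OF A SYSTEM OF PARAMETRIC MIXED QUASI-VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Yao showed that the solution set of a contractive system of mixed quasi-variational inclusions is Lipschitz in the parameter when the data are. We let the parameter range over an $n$-dimensional cube and assume only that, at each fixed state, the data are continuous and Lipschitz in $L^p$ mean, with a constant independent of the state. For $p\le n$ we also assume that the values of the data have bounded affine dimension. The worst $L^p$ modulus of continuity of the solution set in an infinite-dimensional Hilbert space is then
$$t^{1-n/p}\ \ (p>n),\qquad e^{-\sqrt{2\kappa\log(1/t)}}\ \ (p=n),\qquad (\log 1/t)^{-\kappa/\log(n/p)}\ \ (p<n),$$
where $\kappa$ is an explicit function of the contraction constant. This holds up to a constant factor for $p<n$ and up to a power of $\log(1/t)$ otherwise. For $p\le n$ and arbitrary compact values, no modulus is valid for all systems.

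*Mathematics Subject Classification.* 47H09, 47J22, 49K40.

*Key words and phrases.* Quasi-variational inclusions, sensitivity analysis, set-valued contractions, mean modulus of continuity, lower bounds.

## 1. Introduction

When the parameter of a variational problem is random, or the data have steep transitions on small sets, one may control the data only on average over the parameter. It is natural to ask how much control of the solutions remains.

The standard sensitivity results are pointwise in the parameter. Dafermos [8] and Yen [19] obtained them by projection methods, and Adly [1] by resolvents. Agarwal, Huang and Tan [2] treated systems with single-valued data. Ding and Yao [10] treated systems with compact-valued data, using the theorems of Nadler [14] and Lim [11]. Their Theorem 3.2 transfers Lipschitz dependence from the data to the solution set, and their Remark 3.1 asserts the same for continuity. Later, Mordukhovich and Nghia [13] characterized full Lipschitz and Hölder stability. Wachsmuth [17, 18] obtained sharp smallness conditions and directional differentiability, and Christof and Wachsmuth [7] replaced smallness by order assumptions.

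Pointwise estimates cannot simply be integrated. Lim's lemma contains a supremum over all states. A local estimate such as [18, Theorem 4] evaluates the data at a solution, which itself moves with the parameter. The same obstacle is known for superposition operators. Maćkowiak [12] showed that $f(t,u(t))$ can have unbounded variation although $u$ has bounded variation, $f(t,\cdot)$ is uniformly Lipschitz, and $f(\cdot,u)$ has uniformly bounded variation. Bugajewska et al. [6] found the correct conditions for such operators, and the chain rule of Ambrosio et al. [3] assumes a common majorant for the derivatives. The qualitative example in [12] is the closest earlier result known to us.

In this paper we keep the structural hypotheses of Ding and Yao and replace the supremum over the parameter in their Lipschitz hypothesis by an $L^p$ norm. We prove upper bounds for the $L^p$ modulus of the solution set and construct matching examples in infinite dimension, with the restrictions and precision stated in the abstract. For $p>n$ the upper bound follows easily from Morrey's inequality. For $p\le n$ we know of no earlier quantitative bound. In that range every Hölder estimate fails, however small the contraction constant is, and this constant determines the exponent in the optimal modulus.

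The upper bound uses dyadic thresholding, a standard device of nonlinear approximation [9]. The main example is a branching version of the shift operators used in oracle lower bounds [15, 16].

## 2. Preliminaries

Let $H$ be a real Hilbert space. For a Banach space $\mathcal X$, let $C(\mathcal X)$ be the family of its nonempty compact subsets, with the Hausdorff metric $\tilde H$. Products carry the maximum norm, which on $\mathbb R^n$ is written $|\cdot|$. Fix $1\le p<\infty$ and $\Omega=[0,1]^n$. The letter $K$ denotes positive constants that may change from line to line. They never depend on $t$, on the parameter $\lambda$, or on a running index.

Let $A,B,C,D,E,F,G,Q,S:H\times\Omega\to C(H)$, $m:H\times\Omega\to H$, $N_1:H^4\times\Omega\to H$ and $N_2:H^2\times\Omega\to H$. Let $M_i(\cdot,e,\lambda)$, $i=1,2$, be maximal monotone for all $(e,\lambda)\in H\times\Omega$. Fix $w_1,w_2\in H$ and $\rho,\mu>0$. The system of [10] is
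$$\begin{cases}w_1\in N_1(a,b,c,d,\lambda)+M_1(g-m(x,\lambda),e,\lambda),\\ w_2\in y-x+\mu N_2(f,q,\lambda)+\mu M_2(y,s,\lambda),\end{cases}\tag{2.1}$$
where
$$(a,b,f,g,q,s)\in(A\times B\times F\times G\times Q\times S)(x,\lambda),\qquad (c,d,e)\in(C\times D\times E)(y,\lambda).$$
Let $Sol(\lambda)$ be the set of pairs $(x,y)$ for which such elements exist. Put
$$J_1(u,e,\lambda)=(I+\rho M_1(\cdot,e,\lambda))^{-1}u,\qquad J_2(u,s,\lambda)=(I+\mu M_2(\cdot,s,\lambda))^{-1}u.$$
The *data* are the nine set-valued mappings together with $m,N_1,N_2,J_1,J_2$. By Minty's theorem, a mapping $J:H\to H$ is the resolvent of a maximal monotone mapping if and only if $2J-I$ is nonexpansive [4, Chapter 23].

**Definition 2.1.** The system is *$\Theta$-contractive* if the following conditions hold with constants independent of $\lambda$. Lipschitz constants may be zero.

(i) The mappings $A,\dots,S,m$ are Lipschitz in the first argument, with constants $\ell_A,\dots,\ell_S,\ell_m$.

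(ii) $N_1$ is Lipschitz in its first four arguments, with constants $\ell_1,\dots,\ell_4$, and $N_2$ in its first two, with constants $\ell_5,\ell_6$. The resolvents $J_1,J_2$ are Lipschitz in the second argument, with constants $\sigma,\eta$.

(iii) There are $\alpha_G,\alpha_{A,B},\alpha_F>0$ such that
$$\begin{aligned}\langle g-\bar g,x-\bar x\rangle&\ge\alpha_G\|x-\bar x\|^2,\\ \langle N_1(a,b,c,d,\lambda)-N_1(\bar a,\bar b,c,d,\lambda),x-\bar x\rangle&\ge\alpha_{A,B}\|x-\bar x\|^2,\\ \langle N_2(f,q,\lambda)-N_2(\bar f,q,\lambda),x-\bar x\rangle&\ge\alpha_F\|x-\bar x\|^2\end{aligned}$$
for all $c,d,q\in H$, all $(a,b,f,g)\in(A\times B\times F\times G)(x,\lambda)$, and all corresponding barred elements at $(\bar x,\lambda)$.

(iv) With
$$\tau_1=\sqrt{1-2\rho\alpha_{A,B}+\rho^2(\ell_1\ell_A+\ell_2\ell_B)^2},\qquad \tau_2=\sqrt{1-2\mu\alpha_F+\mu^2\ell_5^2\ell_F^2},$$
$$\Theta_1=2\Big(\ell_m+\sqrt{1-2\alpha_G+\ell_G^2}\Big),\qquad \Theta_2=\tau_2+\mu\ell_6\ell_Q+\eta\ell_S,\qquad \Gamma=\ell_3\ell_C+\ell_4\ell_D,$$
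we have $\Theta=\Theta_1+\tau_1+(\rho\Gamma+\sigma\ell_E)\Theta_2\in(0,1)$.

Conditions (i)–(iii) are those of [10, Theorem 3.1], and $\Theta$ is the contraction constant given by inequalities (3.14) and (3.19) of that paper.

**Special case.** Suppose that $T:H\times\Omega\to C(H)$ is $\Theta$-Lipschitz in its first argument, where $0<\Theta<1$. Take
$$\rho=\mu=1,\quad w_1=w_2=0,\quad A=F=G=I,\quad B=D=E=S=m=0.\tag{2.2}$$
Let $M_1=M_2=0$, $N_1=a-c$, $N_2=f-q$, $Q(x,\lambda)=\sqrt\Theta\,x$ and $C(y,\lambda)=T(y/\sqrt\Theta,\lambda)$. This system is $\Theta$-contractive, and
$$Sol(\lambda)=\{(x,\sqrt\Theta\,x):x\in T(x,\lambda)\}.\tag{2.3}$$

**Definition 2.2.** For a continuous mapping $u$ from $\Omega$ to a metric space $(\mathcal Y,d)$, put
$$\omega_p(u,t)=\sup_{|h|\le t}\Big(\int_{\Omega\cap(\Omega-h)}d(u(\lambda+h),u(\lambda))^p\,d\lambda\Big)^{1/p}.$$
We call $u$ *$L$-Lipschitz in $p$-mean* if it is continuous and $\omega_p(u,t)\le Lt$ for all $t>0$. A mapping with further arguments is *Lipschitz in $p$-mean* if this holds for each fixed value of those arguments, with a single $L$. A set-valued mapping has *finite rank* if, for some $n_0$, each value lies in an affine subspace of dimension at most $n_0$. The subspace may vary with the value.

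For $p=\infty$, the mean condition on the data becomes the hypothesis of [10, Theorem 3.2]. Single-valued mappings have finite rank, as do mappings with a bounded number of values.

**Definition 2.3.** Let $0<\vartheta<1$. A mapping $T:\mathcal X\times\Omega\to C(\mathcal X)$ is a *uniform $\vartheta$-contraction* if there are metrics $d_\lambda$ on $\mathcal X$ and $K_0\ge1$ such that:

(i) $\|z-\bar z\|\le d_\lambda(z,\bar z)\le K_0\|z-\bar z\|$;

(ii) for every $v\in T(z,\lambda)$ and $\bar z\in\mathcal X$, some $\bar v\in T(\bar z,\lambda)$ satisfies $d_\lambda(v,\bar v)\le\vartheta d_\lambda(z,\bar z)$.

We write $Fix(\lambda)=\{z:z\in T(z,\lambda)\}$.

The first lemma is a localized form of the arguments of Nadler and Lim.

**Lemma 2.1.** *Let $T$ be a uniform $\vartheta$-contraction with each $T(z,\cdot)$ continuous. Then $Fix:\Omega\to C(\mathcal X)$ is continuous, the union of its values is totally bounded, and there is $R\ge1$ such that $d_\lambda(\xi,0)\le R$ whenever $\xi\in Fix(\lambda)$. For a nonempty finite set $Z\subset\mathcal X$, put $\operatorname{ex}_Z(\lambda)=\sup_{\xi\in Fix(\lambda)}\operatorname{dist}(\xi,Z)$. Then*
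$$\tilde H(Fix(\lambda),Fix(\lambda'))\le K\Big(\operatorname{ex}_Z(\lambda)+\operatorname{ex}_Z(\lambda')+\max_{z\in Z}\tilde H(T(z,\lambda),T(z,\lambda'))\Big),\tag{2.4}$$
*where $K$ depends only on $K_0$ and $\vartheta$.*

*Proof.* Each $T(\cdot,\lambda)$ is $K_0$-Lipschitz. Hence $T$ is jointly continuous and $Fix(\lambda)$ is closed. Given $z_0$, choose a nearest point $z_1\in T(z_0,\lambda')$, and then choose $z_{j+1}\in T(z_j,\lambda')$ with $d_{\lambda'}(z_{j+1},z_j)\le\vartheta d_{\lambda'}(z_j,z_{j-1})$. This sequence converges to a fixed point, and
$$\operatorname{dist}(z_0,Fix(\lambda'))\le\frac{K_0}{1-\vartheta}\operatorname{dist}(z_0,T(z_0,\lambda')).$$
If $z_0\in Fix(\lambda)$ and $z\in Z$, the last distance is at most $2K_0\|z_0-z\|+\tilde H(T(z,\lambda),T(z,\lambda'))$. This gives (2.4) by symmetry.

The sets $\mathcal C_0=\{0\}$ and $\mathcal C_{j+1}=T(\mathcal C_j\times\Omega)$ are compact. If $\xi\in Fix(\lambda)$, some $v\in\mathcal C_1$ satisfies $d_\lambda(\xi,v)\le\vartheta d_\lambda(\xi,0)$. Thus $d_\lambda(\xi,0)\le K_0\|v\|/(1-\vartheta)$, which provides $R$. By induction, $\operatorname{dist}(\xi,\mathcal C_j)\le\vartheta^jR$, so the union of the fixed point sets is totally bounded. Applying (2.4) to finer and finer nets of this union proves continuity. □

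**Lemma 2.2.** *Let $p\le n$, let $u:\Omega\to\mathcal Y$ be $L$-Lipschitz in $p$-mean, and let $0<\varepsilon\le\delta\le1/2$. There are a finite set $\Lambda\subset\Omega$ and a measurable function $r\ge0$ such that*
$$\min_{\lambda'\in\Lambda}d(u(\lambda),u(\lambda'))\le\delta+r(\lambda)\qquad(\lambda\in\Omega),$$
$$\|r\|_p\le K\varepsilon,\qquad \#\Lambda\le K\delta^{-p}\varepsilon^{p-n}\log^{p+1}(1/\varepsilon).$$
*Here $K$ depends only on $n,p,L$.*

*Proof.* Let $\mathcal D_j$ be the nested dyadic partitions of $\Omega$ into cubes of side $2^{-j}$. In each $P\in\mathcal D_j$ choose a point $\lambda_P$ at which the function $\lambda'\mapsto\int_Pd(u(\lambda),u(\lambda'))^p\,d\lambda$ is at most its average over $P$. Put $u_j=u(\lambda_P)$ on $P$. Then
$$\|d(u,u_j)\|_p^p\le2^{jn}\iint_{|\lambda-\lambda'|\le2^{-j}}d(u(\lambda),u(\lambda'))^p\,d\lambda\,d\lambda'\le2^n(L2^{-j})^p.$$
In particular, $\|d(u_j,u_{j-1})\|_p\le K2^{-j}$.

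Let $j_0=\lceil\log_2(1/\varepsilon)\rceil$. Mark the cube $\Omega$. For $1\le j\le j_0$, mark each $P\in\mathcal D_j$ on which $d(u_j,u_{j-1})>\delta/j_0$. By Chebyshev's inequality, at most $K(j_0/\delta)^p2^{j(n-p)}$ cubes are marked at level $j$. Therefore $\Lambda=\{\lambda_P:P\text{ marked}\}$ has the required size. If $P$ is the smallest marked cube containing $\lambda$, then $d(u_{j_0}(\lambda),u(\lambda_P))\le\delta$. Take $r=d(u,u_{j_0})$. □

Composition does not preserve the mean Lipschitz condition, so we cannot use the fixed point mapping of [10]. We replace it by one in which no datum is substituted into another. Let $\vartheta(\Theta)$ be the unique root in $(0,1)$ of
$$\frac{2\vartheta^3}{1+\vartheta}=\sqrt\Theta.\tag{2.5}$$

**Lemma 2.3.** *Let (2.1) be $\Theta$-contractive. There is a uniform $\vartheta(\Theta)$-contraction $T$ on $H^{14}$ such that $Sol(\lambda)$ is the image of $Fix(\lambda)$ under a fixed bounded linear mapping. If the data are Lipschitz in $p$-mean, so is $T$. If they have finite rank, so does $T$.*

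*Proof.* We suppress $\lambda$ and write $\vartheta=\vartheta(\Theta)$. Put $W_i(u,e)=J_i(u,e)-u/2$, which is $\frac12$-Lipschitz in $u$. For
$$z=(x',a,b,c,d,e,f,q,s,v_0,v_1,v_2,u_1,u_2)\in H^{14}$$
define
$$x=\tfrac12(v_0+v_1)+u_1,\qquad y=\tfrac12v_2+u_2.\tag{2.6}$$
Let $T(z)$ consist of all $z^+$ such that
$$\begin{gathered}x'^+=x,\qquad(a^+,b^+,f^+,q^+,s^+)\in(A\times B\times F\times Q\times S)(x),\\ (c^+,d^+,e^+)\in(C\times D\times E)(y),\qquad v_0^+\in x-G(x)+m(x),\\ v_1^+=x'+\rho(w_1-N_1(a,b,c,d)),\qquad v_2^+=x'+w_2-\mu N_2(f,q),\\ u_1^+=W_1(v_1-v_0,e),\qquad u_2^+=W_2(v_2,s).\end{gathered}$$
For fixed $z$, every datum is evaluated at fixed arguments, and $T(z)$ is a product. This proves the last two assertions.

At a fixed point, $v_0=x-g+m(x)$ for some $g\in G(x)$, and (2.6) becomes
$$g-m(x)=J_1\big(g-m(x)+\rho(w_1-N_1(a,b,c,d)),e\big),\qquad y=J_2\big(x+w_2-\mu N_2(f,q),s\big).$$
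These equations are equivalent to (2.1). Conversely, a solution of (2.1) defines a fixed point by the same formulas. Thus (2.6) maps $Fix(\lambda)$ onto $Sol(\lambda)$.

It remains to construct the metrics. Let $\Delta(z,\bar z)\in\mathbb R_+^{16}$ consist of the fourteen coordinate distances $\Delta_{x'},\Delta_a,\dots,\Delta_{u_2}$ and the two pseudometrics
$$\Pi_1=\sup_{c',d'\in H}\|x'-\bar x'-\rho(N_1(a,b,c',d')-N_1(\bar a,\bar b,c',d'))\|,$$
$$\Pi_2=\sup_{q'\in H}\|x'-\bar x'-\mu(N_2(f,q')-N_2(\bar f,q'))\|.$$
Both are at most $K\|z-\bar z\|$. Put
$$X=\tfrac12(\Delta_{v_0}+\Delta_{v_1})+\Delta_{u_1},\qquad Y=\tfrac12\Delta_{v_2}+\Delta_{u_2},$$
so that $\|x-\bar x\|\le X$ and $\|y-\bar y\|\le Y$.

Given $z^+\in T(z)$, choose $\bar z^+\in T(\bar z)$ by taking a nearest element in the value of each set-valued datum. Definition 2.1 gives
$$\begin{gathered}(\Delta_{x'}^+,\Delta_a^+,\Delta_b^+,\Delta_f^+,\Delta_q^+,\Delta_s^+)\le(1,\ell_A,\ell_B,\ell_F,\ell_Q,\ell_S)X,\\ (\Delta_c^+,\Delta_d^+,\Delta_e^+)\le(\ell_C,\ell_D,\ell_E)Y,\qquad \Pi_i^+\le\tau_iX,\qquad\Delta_{v_0}^+\le\tfrac12\Theta_1X,\\ \Delta_{v_1}^+\le\Pi_1+\rho(\ell_3\Delta_c+\ell_4\Delta_d),\qquad\Delta_{v_2}^+\le\Pi_2+\mu\ell_6\Delta_q,\\ \Delta_{u_1}^+\le\tfrac12(\Delta_{v_0}+\Delta_{v_1})+\sigma\Delta_e,\qquad\Delta_{u_2}^+\le\tfrac12\Delta_{v_2}+\eta\Delta_s.\end{gathered}$$
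The bounds for $\Pi_i^+$ and $\Delta_{v_0}^+$ follow by expanding a squared norm and using (iii). Write these inequalities as $\Delta^+\le\mathbf M\Delta$, where $\mathbf M$ is a nonnegative matrix independent of $\lambda$.

Fix $\Delta^0\in\mathbb R_+^{16}$, and let $X_j,Y_j$ be the values of the linear forms $X,Y$ at $\mathbf M^j\Delta^0$. For $j\ge3$, substitution gives
$$\begin{aligned}Y_j&=\tfrac12(\tau_2+\mu\ell_6\ell_Q)(X_{j-2}+X_{j-3})+\eta\ell_SX_{j-2},\\ X_j&=\tfrac14\Theta_1(X_{j-1}+X_{j-2})+\tfrac12\tau_1(X_{j-2}+X_{j-3})+\tfrac12\rho\Gamma(Y_{j-2}+Y_{j-3})+\sigma\ell_EY_{j-2}.\end{aligned}$$
Put $\nu=(\vartheta^{-2}+\vartheta^{-3})/2$. Then $\nu\ge\vartheta^{-2}>1$, and $\nu^2\Theta=1$ by (2.5).

Choose $K_1$ such that $X_i\le K_1\vartheta^i$ for $i\le5$. Suppose that this bound holds for all $i<j$, where $j\ge6$. Then $Y_i\le K_1\nu\Theta_2\vartheta^i$ for $3\le i\le j$, and
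$$X_j\le K_1\vartheta^j\big(\nu\Theta_1+\nu\tau_1+\nu^2(\rho\Gamma+\sigma\ell_E)\Theta_2\big)\le K_1\vartheta^j.$$
Hence $X_j,Y_j=O(\vartheta^j)$. For $j\ge3$, every coordinate of $\mathbf M^j\Delta^0$ is a fixed linear combination of the $X_i,Y_i$ with $j-3\le i<j$. Therefore $\|\mathbf M^j\|\le K\vartheta^j$. Since $\mathbf M$ is nonnegative,
$$d_\lambda(z,\bar z)=\sup_{j\ge0}\vartheta^{-j}|\mathbf M^j\Delta(z,\bar z)|$$
is a metric with both properties in Definition 2.3. □

## 3. Sensitivity analysis and lower bounds

For $0<\vartheta<1$, put $\kappa=\log(1/\vartheta)$ and, for small $t>0$,
$$\psi_\vartheta(t)=\begin{cases}t^{1-n/p},&p>n,\\ \exp\big(-\sqrt{2\kappa\log(1/t)}\big),&p=n,\\ (\log1/t)^{-\kappa/\log(n/p)},&p<n.\end{cases}$$

**Theorem 3.1.** *Let $T$ be a uniform $\vartheta$-contraction on a Banach space, Lipschitz in $p$-mean. If $p\le n$, suppose that $T$ has finite rank. Then, for all sufficiently small $t$,*
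$$\omega_p(Fix,t)\le\begin{cases}K\psi_\vartheta(t),&p\ne n,\\ \psi_\vartheta(t)(\log1/t)^K,&p=n.\end{cases}\tag{3.1}$$

*Proof.* First let $p>n$. For fixed $z$ and $\lambda'$, the real function $\lambda\mapsto\tilde H(T(z,\lambda),T(z,\lambda'))$ is $L$-Lipschitz in $p$-mean. Such a function has a weak gradient of $L^p$ norm at most $KL$. By Morrey's inequality on the cube, it is Hölder of order $1-n/p$ with constant $KL$ [5, Chapter 9]. Thus
$$\tilde H(T(z,\lambda),T(z,\lambda'))\le KL|\lambda-\lambda'|^{1-n/p}$$
for all $z$. Now apply (2.4) with arbitrarily fine nets.

From now on let $p\le n$, let $n_0$ bound the rank, and take $R$ from Lemma 2.1. Put $\beta_k=(k+2)^{-2}$ and $\delta_k=\beta_k\vartheta^k$. We construct finite sets $Z_k\ni0$ and measurable functions $g_k$ such that
$$\min_{z\in Z_k}d_\lambda(\xi,z)\le g_k(\lambda)\qquad(\lambda\in\Omega,\ \xi\in Fix(\lambda)).\tag{3.2}$$
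Start with $Z_0=\{0\}$ and $g_0=R$.

*Construction of $Z_{k+1}$.* For each $z\in Z_k$, apply Lemma 2.2 to $T(z,\cdot)$ with $\delta=\delta_k$ and $\varepsilon=\delta_k(\#Z_k)^{-1/p}$. This gives $\Lambda_z$ and $r_z$. The function $r=\delta_k+\max_zr_z$ satisfies
$$\|r\|_p\le\delta_k+\Big(\sum_z\|r_z\|_p^p\Big)^{1/p}\le K\delta_k.$$
For $z\in Z_k$, $\lambda'\in\Lambda_z$ and $0\le i\le\lceil\log_2(3R/\delta_k)\rceil$, choose a maximal $2^{i-1}\beta_k\delta_k$-separated subset of
$$\{v\in T(z,\lambda'):\|v-z\|\le2^i\delta_k\}.$$
By comparison of volumes, it has at most $(1+8/\beta_k)^{n_0}$ points. Let $Z_{k+1}$ consist of $0$ and all these points. Using the least admissible $i$, we obtain
$$\operatorname{dist}(v,Z_{k+1})\le\beta_k(\|v-z\|+\delta_k)\tag{3.3}$$
whenever $z\in Z_k$, $\lambda'\in\Lambda_z$, $v\in T(z,\lambda')$ and $\|v-z\|\le3R$.

*The error.* We claim that (3.2) holds at stage $k+1$ with
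$$g_{k+1}=(\vartheta+2K_0\beta_k)g_k+2K_0r.$$
Let $\xi\in Fix(\lambda)$. If $r(\lambda)>R$, the point $0$ proves the claim. Otherwise choose $z\in Z_k$ minimizing $\tau=d_\lambda(\xi,z)$, so that $\tau\le\min\{R,g_k(\lambda)\}$.

There is $v\in T(z,\lambda)$ with $d_\lambda(\xi,v)\le\vartheta\tau$. There are also $\lambda'\in\Lambda_z$ and $v'\in T(z,\lambda')$ with $\|v-v'\|\le r(\lambda)$. Then $\|v'-z\|\le2\tau+r(\lambda)\le3R$, and (3.3) gives
$$\operatorname{dist}(v',Z_{k+1})\le2\beta_k\tau+r(\lambda).$$
The triangle inequality proves the claim. Consequently,
$$\vartheta^{-k-1}\|g_{k+1}\|_p\le(1+K\beta_k)\vartheta^{-k}\|g_k\|_p+K\beta_k.$$
Since $\sum\beta_k<\infty$, we have $\|g_k\|_p\le K\vartheta^k$. Taking $L^p$ norms in (2.4), we obtain
$$\omega_p(Fix,t)\le K\big(\vartheta^k+t(\#Z_k)^{1/p}\big)\qquad(k\ge0).\tag{3.4}$$

*The number of points.* Put $\zeta_k=\log\#Z_k$. By the construction and Lemma 2.2,
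$$\#Z_{k+1}\le K(\#Z_k)^{n/p}\,\delta_k^{-n}\,(k+2+\zeta_k)^K.$$
Hence
$$\zeta_{k+1}\le\frac np\,\zeta_k+n\kappa k+K\log(k+2+\zeta_k).\tag{3.5}$$
In particular, $k+2+\zeta_k$ grows at most geometrically. Inserting this in (3.5) gives $\zeta_{k+1}\le(n/p)\zeta_k+K(k+1)$.

Suppose that $p<n$. Then $\zeta_k\le K_1(n/p)^k$ for some $K_1$. Choose the largest $k$ with $K_1(n/p)^k\le\frac p2\log(1/t)$. In (3.4) we then have $t(\#Z_k)^{1/p}\le\sqrt t$ and $\vartheta^k\le K\psi_\vartheta(t)$. This proves (3.1).

Suppose that $p=n$. Then $\zeta_k\le K(k+1)^2$, and another application of (3.5) yields
$$\zeta_k/n\le\tfrac12\kappa k^2+Kk\log(k+2).$$
Put $k_0=\sqrt{2\log(1/t)/\kappa}$ and $k=\lfloor k_0-K_2\log k_0\rfloor$. For small $t$,
$$\log(1/t)-\tfrac12\kappa k^2\ge\tfrac12\kappa K_2k_0\log k_0.$$
If $K_2$ is large enough, it follows that $t(\#Z_k)^{1/n}\le\vartheta^k$. Finally, $\vartheta^k\le\vartheta^{-1}k_0^{\kappa K_2}\psi_\vartheta(t)$, and (3.4) gives (3.1). □

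**Theorem 3.2.** *Let (2.1) be $\Theta$-contractive, with data that are Lipschitz in $p$-mean. If $p\le n$, suppose that the data have finite rank. Then $Sol(\lambda)$ is nonempty and compact, it depends continuously on $\lambda$, and $\omega_p(Sol,t)$ satisfies the bound (3.1) with $\vartheta=\vartheta(\Theta)$.*

*Proof.* Apply Lemma 2.1 and Theorem 3.1 to the mapping of Lemma 2.3. □

We now show that the exponents in both theorems are optimal, including the value of $\vartheta(\Theta)$.

**Theorem 3.3.** *Let $H$ be infinite-dimensional.*

(a) *For every $\vartheta\in(0,1)$ there is a single-valued mapping $\Phi:H\times\Omega\to H$, $\vartheta$-Lipschitz in the first argument and Lipschitz in $p$-mean, whose fixed point $\xi(\lambda)$ satisfies, for all sufficiently small $t$,*
$$\omega_p(\xi,t)\ge\begin{cases}K^{-1}\psi_\vartheta(t),&p<n,\\ \psi_\vartheta(t)(\log1/t)^{-K},&p\ge n.\end{cases}\tag{3.6}$$

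(b) *For every $\Theta\in(0,1)$ there is a $\Theta$-contractive system with single-valued data, Lipschitz in $p$-mean, whose unique solution satisfies (3.6) with $\vartheta=\vartheta(\Theta)$.*

*Proof.* (a) For $k\ge1$ put
$$l_k=\begin{cases}(\kappa k-4\log k)/(1-n/p),&p>n,\\ \frac12\kappa k^2-4k\log k,&p=n,\\ (n/p)^k,&p<n.\end{cases}$$
In each case $l_k$ eventually increases to infinity, and
$$l_{k+1}\le(n/p)l_k+\kappa k-4\log k+K.$$
Choose powers of $1/2$, say $1=h_0\ge h_1\ge\cdots$, such that $\log(1/h_k)=l_k+O(1)$. Then
$$\vartheta^k\,h_k^{n/p}/h_{k+1}\le K(k+1)^{-4}\qquad(k\ge0).\tag{3.7}$$

Let $\mathcal P_k$ be the family of closed dyadic subcubes of $\Omega$ of side $h_k$. Cubes at different levels are regarded as distinct. Choose orthonormal vectors $e_P\in H$ indexed by all these cubes, with $e_\Omega$ at level $0$.

For $k\ge1$ and $P\in\mathcal P_k$, let $\varepsilon_k=1/(8nk(k+1))$ and
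$$\chi_P(\lambda)=\min\Big\{1,\ \frac{2\operatorname{dist}(\lambda,\mathbb R^n\setminus P)}{\varepsilon_kh_k}\Big\}.$$
This function vanishes outside the interior of $P$. It equals $1$ on the concentric cube $P^*$ of side $(1-\varepsilon_k)h_k$. The set
$$\Omega^*=\bigcap_{k\ge1}\ \bigcup_{P\in\mathcal P_k}P^*$$
has measure at least $1-\sum n\varepsilon_k=7/8$.

Define a linear operator $V_\lambda$, vanishing on the orthogonal complement of the vectors $e_P$, by
$$V_\lambda e_P=\sum_{P'\in\mathcal P_{k+1},\ P'\subset P}\chi_{P'}(\lambda)e_{P'}\qquad(P\in\mathcal P_k).$$
Each sum has at most one nonzero term, and different sums are orthogonal. Hence $\|V_\lambda\|\le1$. Let $\pi$ be the metric projection onto the closed convex set
$$\Sigma=\Big\{\sum_Px_Pe_P:\ x_P\ge0,\ \ \sum_{P\in\mathcal P_k}x_P\le\vartheta^k\ \text{ for all }k\ge0\Big\},$$
and put
$$\Phi(x,\lambda)=e_\Omega+\vartheta V_\lambda\pi(x).$$
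This mapping is $\vartheta$-Lipschitz in $x$.

For $P\in\mathcal P_k$, the function $\lambda\mapsto V_\lambda e_P$ is supported in $P$ and has Lipschitz constant at most $4/(\varepsilon_{k+1}h_{k+1})$. Its difference with a translate is supported in a set of measure at most $2h_k^n$. Its $L^p$ modulus is therefore at most
$$Kt(k+1)^2h_k^{n/p}/h_{k+1}.$$
Since $\pi(x)\in\Sigma$, the expansion of $\Phi(x,\cdot)$ by levels converges uniformly, so $\Phi(x,\cdot)$ is continuous. By Minkowski's inequality and (3.7),
$$\omega_p(\Phi(x,\cdot),t)\le Kt\sum_{k\ge0}\vartheta^k(k+1)^2h_k^{n/p}/h_{k+1}\le Kt,$$
with $K$ independent of $x$.

For $\lambda\in\Omega^*$, let $P_k(\lambda)$ be the cube of level $k$ containing $\lambda$. Then $V_\lambda e_{P_k(\lambda)}=e_{P_{k+1}(\lambda)}$. The vector $\sum_k\vartheta^ke_{P_k(\lambda)}$ belongs to $\Sigma$ and is fixed by $\Phi(\cdot,\lambda)$, so it equals $\xi(\lambda)$. Consequently,
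$$\|\xi(\lambda)-\xi(\lambda')\|\ge\vartheta^k\qquad\text{if }\lambda,\lambda'\in\Omega^*\text{ and }|\lambda-\lambda'|\ge h_k.\tag{3.8}$$

Let $t\le1/2$ and $h=(t,0,\dots,0)$. The set of $\lambda$ for which both $\lambda$ and $\lambda+h$ lie in $\Omega^*$ has measure at least $1/4$. Thus $\omega_p(\xi,t)\ge\vartheta^k/4$ whenever $h_k\le t$.

Take the least such $k$, and put $l=\log(1/t)$. For small $t$ we have $l_{k-1}\le l+K$. In the cases $p>n$, $p=n$ and $p<n$, this gives respectively
$$\kappa k\le(1-n/p)l+K\log l,\qquad \kappa k\le\sqrt{2\kappa l}+K\log l,\qquad(n/p)^k\le Kl.$$
Since $\vartheta^k=e^{-\kappa k}$, inequality (3.6) follows.

(b) Take $\Phi$ from (a) with $\vartheta=\vartheta(\Theta)$, and put $\beta=(1+\vartheta)/(2\vartheta)>1$. Use (2.2), together with
$$C(x,\lambda)=Q(x,\lambda)=\Phi(x/\beta,\lambda),\qquad N_1=a-\Phi(c,\lambda),\qquad N_2=f-\Phi(q,\lambda).$$
Since $\Phi(\cdot,\lambda)/\vartheta$ is nonexpansive,
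$$J(u,\lambda)=\tfrac12\big(u+\Phi(u,\lambda)/\vartheta\big)$$
is the resolvent of a maximal monotone mapping. Take this mapping as both $M_1$ and $M_2$, independently of their second arguments.

All data are Lipschitz in $p$-mean. Definition 2.1 holds with
$$\Theta_1=\tau_1=\tau_2=\sigma=\eta=0,\qquad\Gamma=\Theta_2=\vartheta^2/\beta=\sqrt\Theta,$$
where the last equality is (2.5). Suppressing $\lambda$, the system reads $x=\Psi(y)$, $y=\Psi(x)$, where
$$\Psi(x)=J\big(\Phi(\Phi(x/\beta))\big).$$
The mapping $\Psi$ is a contraction, and $\Psi(\beta\xi)=J(\xi)=\beta\xi$. The unique solution is therefore $x=y=\beta\xi(\lambda)$, and (a) applies. □

**Remark 3.1.** For $p\le n$, inequality (3.8) shows that $\xi$ is not Hölder continuous of any order on any infinite subset of $\Omega^*$. Moreover, $\xi$ solves the equation $x-\Phi(x,\lambda)=0$, whose operator is $(1-\vartheta)$-strongly monotone and $(1+\vartheta)$-Lipschitz. The loss of regularity thus occurs for unconstrained problems with condition number arbitrarily close to $1$.

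The next theorem shows that the rank hypothesis cannot be omitted.

**Theorem 3.4.** *Let $H$ be infinite-dimensional, let $p\le n$ and $0<\Theta<1$, and let $\varphi$ be a positive function with $\varphi(t)\to0$ as $t\to0$. There is a $\Theta$-contractive system with compact-valued data, Lipschitz in $p$-mean, such that $\omega_p(Sol,t)\ge\varphi(t)$ for all sufficiently small $t$.*

*Proof.* Put $r_k=2^{-k}$. Choose strictly decreasing powers $h_k$ of $1/2$, with $h_0=1$, such that $\varphi(t)\le\Theta r_{k+1}/16$ whenever $t\le h_k$ and $k\ge1$. Define $\mathcal P_k$, $e_P$, $\chi_P$ and $\Omega^*$ as in the preceding proof. For $k\ge1$ and $P\in\mathcal P_k$, set
$$f_P(x,\lambda)=\Big(r_k+\Theta\chi_P(\lambda)\big(r_k/2-\|x-r_ke_P\|\big)_+\Big)e_P.$$
Let $T(x,\lambda)$ consist of $0$ and all the points $f_P(x,\lambda)$. It is compact, because each level is finite and $r_k\to0$. It is $\Theta$-Lipschitz in $x$, because each $f_P$ is.

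The balls with centres $r_ke_P$ and radii $r_k/2$ are pairwise disjoint. For fixed $x$, therefore, at most one $f_P$ depends on $\lambda$. Since $p\le n$,
$$\omega_p(T(x,\cdot),t)\le Kt\sup_{k\ge1}r_kk^2h_k^{n/p-1}\le Kt.$$

The set $Fix(\lambda)$ consists of $0$ and the points
$$r_k\Big(1+\frac{\Theta\chi_P(\lambda)}{2(1+\Theta\chi_P(\lambda))}\Big)e_P.$$
If $\lambda,\lambda'\in\Omega^*$ and $|\lambda-\lambda'|\ge h_k$, some $P\in\mathcal P_k$ has $\chi_P(\lambda)=1$ and $\chi_P(\lambda')=0$. Hence $\tilde H(Fix(\lambda),Fix(\lambda'))\ge\Theta r_k/4$. As before, this gives $\omega_p(Fix,t)\ge\Theta r_k/16$ for $h_k\le t\le1/2$.

For $h_{k+1}\le t\le h_k$ with $k\ge1$, we conclude that $\omega_p(Fix,t)\ge\varphi(t)$. The system with solution set (2.3) has the required properties. □

**Remark 3.2.** Infinite dimension is necessary for the failure of all Hölder estimates. Suppose that $\dim\mathcal X=N<\infty$ in Theorem 3.1. Taking an $\varepsilon$-net in (2.4) gives $\omega_p(Fix,t)\le K(\varepsilon+t\varepsilon^{-N/p})$, and hence
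$$\omega_p(Fix,t)\le Kt^{p/(p+N)}.$$
By Lemma 2.3, this applies to (2.1) with $N=14\dim H$.

Even in finite dimension there is no uniform mean Lipschitz estimate. Let $H$ be the Euclidean space $\mathbb R^n$, with first basis vector $e_1$. Fix a small $t$, put $\varepsilon=t^{p/(p+n)}$ and $\chi(\lambda)=\sin^2(\pi\lambda_1/(2t))$, and let
$$T(x,\lambda)=\lambda+\vartheta\chi(\lambda)(\varepsilon-\|x-\lambda\|)_+\,e_1.$$
As a function of $\lambda$, the second term is $K\varepsilon/t$-Lipschitz and is supported in a ball of radius $\varepsilon$. So $T$ is Lipschitz in $p$-mean with a constant independent of $t$. Its fixed point is $\lambda+\varepsilon\vartheta\chi(1+\vartheta\chi)^{-1}e_1$. Translation by $te_1$ replaces $\chi$ by $1-\chi$, and therefore $\omega_p(Fix,t)\ge K^{-1}t^{p/(p+n)}$.

## 4. Conclusion

The Lipschitz theorem of Ding and Yao does not extend to Lipschitz dependence in $p$-mean for any finite $p$. For contractive systems with data of finite rank in an infinite-dimensional Hilbert space, the optimal replacement is $\psi_\vartheta$, where $2\vartheta^3=\sqrt\Theta\,(1+\vartheta)$. It is exact up to constants for $p<n$ and up to powers of $\log(1/t)$ for $p\ge n$. For $p\le n$ and arbitrary compact values, the solution set remains continuous, but its mean modulus can decay arbitrarily slowly. We have not determined the exact logarithmic factors for $p\ge n$, nor the best Hölder exponent for the full system in finite dimension.
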